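# Noisy Sorting Beyond Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for the general noisy sorting model, in which the stronger of any two items wins with probability at least $1/2+\lambda$ and the win probabilities are otherwise arbitrary. Mao, Weed and Rigollet showed that the minimax Kendall tau error from $N$ random comparisons of $n$ items is $n^3/(N\lambda^2)$. Their efficient algorithm needs every pair to have the same noise level, and they left the statistical-computational gap of the general model open. Our algorithm has expected error $O\big(n^3\log^4(e/\lambda)/(N\lambda^2)\big)$, for sampling with or without replacement. For every fixed $\lambda<1/2$ this is the minimax rate, with no logarithmic factor in $n$. The algorithm never estimates the win probabilities. Following an idea from misspecified active learning, it repeatedly fits a convex class to the comparisons that are still undecided and combines the fits.

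## 1 Introduction

This paper concerns the recovery of a ranking of $n$ items from noisy comparisons of $N$ randomly chosen pairs. In the *general noisy sorting model*, the only assumption is that each comparison favors the stronger item with probability at least $1/2+\lambda$. The goal is to misorder as few pairs as possible.

Mao, Weed and Rigollet [MWR18] showed that the minimax number of misordered pairs has order $\min\{n^2,\,n^3/(N\lambda^2)\}$ when $\lambda$ is bounded away from $1/2$. Their optimal estimator searches over permutations. They also gave an efficient algorithm that loses a factor $\log n\log\log n$, provided that $\lambda$ is fixed, pairs are sampled with replacement, and every win probability is *exactly* $1/2+\lambda$. They left open the gap between efficient and optimal estimators in the general model, as well as the analysis of their algorithm without replacement.

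The general model is difficult because it has $\binom n2$ free parameters, so no small class contains its regression function. Win counts can order a constant fraction of the pairs wrongly, even with unlimited data.

Ganju, Aiyer, Sriraman and Sridharan [GASS25] met a similar obstacle in active learning. They observed that a convex class need not contain the regression function, as long as its best member on *every* subpopulation has the correct sign. One can then fit the whole class afresh on each epoch's undecided region and combine the fits. For them, this hereditary property is an assumption. We show that in noisy sorting it holds, up to a negligible error, for an explicit class over which one can optimize efficiently.

We first analyze a single fit on an adaptively chosen subset of the items. That gives only a slow rate. Our main result is that refitting on shrinking subsets reaches the minimax rate up to a factor $\log^4(e/\lambda)$, in time polynomial in $n$ with an exponent independent of $\lambda$. To our knowledge, this is the first efficient algorithm that comes within logarithmic factors of the minimax rate in the general model with sparse data.

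**Related Work:** When every pair is observed, Braverman and Mossel [BM08] obtain error $O_\lambda(n)$ in time $n^{O(\lambda^{-4})}$. Faster algorithms for complete data are known when the error probabilities are sufficiently small [GLLP17, GLLP19]. Near-optimal efficient estimators also exist under strong stochastic transitivity, which requires the win probabilities to be monotone in both ranks [LM20, PCV24, GCV24]. We assume no such monotonicity. Distribution-free learners for halfspaces with Massart noise [DGT19] reach prediction error close to the noise bound $1/2-\lambda$, which does not force the ranking to be accurate.

We take the overall design from [GASS25], although we use none of their theorems. Shrinking regions of uncertainty also appear in the multistage algorithm of [MWR18] and in the windows of [GLLP17]. Both of those algorithms rank by win counts.

Several tools come from elsewhere. Max-norm classes were studied in [SS05], and the logarithmic factorization of order matrices was used for learning in [HKS12]. Grothendieck inequalities were applied to sparse random graphs in [GV16]. Our objective controls regret under many reweightings at once, in the spirit of [AZ22]. Splitting a ranking at a random position follows [KS07]. Reusing data through randomized response follows the use of privacy in adaptive data analysis [DFH+15].

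## 2 Preliminaries

**Noisy Sorting:** The items are $[n]$, and $r:[n]\to[n]$ is the unknown ranking, with larger ranks being stronger. Let $f^*_{ij}=\operatorname{sign}(r_i-r_j)$, with $f^*_{ii}=0$. A comparison returns $X_{ij}=-X_{ji}\in\{\pm1\}$, where $\mathbb P[X_{ij}=1]=M_{ij}$. Comparisons are independent. The general noisy sorting model requires $M_{ij}\ge 1/2+\lambda$ whenever $r_i>r_j$. The Kendall tau distance $d_{\rm KT}(\pi,r)$ counts the pairs that $\pi$ and $r$ order differently, which we call *inverted*.

**Sampling Protocols:** We consider the two protocols of [MWR18].

*Without replacement:* each pair is compared once with probability $p$, independently, and is otherwise unobserved.

*With replacement:* $N\le\binom n2$ independent uniform pairs are compared.

We work with the first protocol and deduce the second from it. The learner knows $p$ (or $N$) and $\lambda\in(0,1/2]$. A biased coin flip counts as one step.

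**Further Notation and Definitions:** The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. For $U\subseteq[n]$, the map $r_U:U\to[|U|]$ gives the true ranks within $U$. *Sorting* a vector means ranking its coordinates in increasing order, with ties broken by index.

**Definition 2.1 (Batch).** Let $\gamma,q\in(0,1]$ and $w=1/(\gamma^2q)$. A *$(\gamma,q)$-batch* is a random antisymmetric matrix $Y\in\{-1,0,1\}^{n\times n}$ whose entries above the diagonal are independent, each nonzero with probability $q$, and whose mean $\mu$ satisfies
$$
\mu_{ij}f^*_{ij}\ge\gamma q\ \text{ if } |r_i-r_j|>w,\qquad \mu_{ij}f^*_{ij}\ge-\gamma q\ \text{ otherwise.}
$$
We call the two kinds of pairs *far* and *near*. Each item is in at most $2w$ near pairs, and $|\mu_{ij}|\le q$ always.

**Definition 2.2 (Norms).** The max-norm $\|f\|_{\max}$ is the least value of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over factorizations $f_{ij}=\langle a_i,b_j\rangle$. For a matrix $Z$, let
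$$
\nu(Z)^2=\max_{\|b_j\|\le1}\sum_i\Big\|\sum_jZ_{ij}b_j\Big\|^2 ,
$$
and let $[Z,f]$ be the vector indexed by the rows of $Z$ with entries $\sum_jZ_{ij}f_{ij}$.

Cauchy–Schwarz and the little Grothendieck inequality [Nes98] give, respectively,
$$
\|[Z,f]\|\le\|f\|_{\max}\,\nu(Z),\qquad \nu(Z)^2\le\frac\pi2\max_{x_j\in\{\pm1\}}\|Zx\|^2. \tag{1}
$$
We also use Bernstein's inequality in maximal form [Fre75]. For independent centered variables bounded by $2$ with total variance at most $D$,
$$
\mathbb P[\text{some partial sum has absolute value}\ge z]\le2\exp\Big(-\frac{z^2}{2D+4z/3}\Big). \tag{2}
$$

## 3 Prelude: Ranking a Subset by One Convex Fit

If every comparison favors the stronger item, then $f^*$ maximizes $\sum_{ij}\omega_{ij}\mu_{ij}f_{ij}$ over matrices with entries in $[-1,1]$, for *every* choice of weights $\omega\ge0$. This is the hereditary property we need. It is useful because $f^*$ is close to a matrix of small max-norm, however irregular $\mu$ may be.

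Given a $(\gamma,q)$-batch $Y$ and a set $U$ of size $u\ge w$, put $L=\lceil\log_2(2qu)\rceil$ and
$$
\mathcal F=\{f\in[-1,1]^{U\times U}: f_{ii}=0,\ \|f\|_{\max}\le L\},\qquad U'=\Big\{i\in U:\sum_{j\in U}|Y_{ij}|\le2qu\Big\}.
$$
For $f\in\mathcal F$ and $Z\in[-2,2]^{U'\times U}$, define
$$
J(f,Z)=\|\rho_+\|+L\,\nu(Z),\qquad \rho_i=\sum_{j\in U}\big(|Y_{ij}-Z_{ij}|-Y_{ij}f_{ij}\big)\quad(i\in U').
$$
By (1), $J(f,Z)$ bounds the empirical regret $\sum_{i\in U'}\omega_i\sum_{j\in U}Y_{ij}(g_{ij}-f_{ij})$ for every $g\in\mathcal F$ and every nonnegative unit vector $\omega$.

The procedure $\mathsf{Fit}(Y,U)$ minimizes $J$ to additive accuracy $1$ and returns the ranking $\sigma_U$ obtained by sorting
$$
t_i=\frac{u+1}2+\frac12\sum_{j\in U}f_{ij}.
$$
This is a convex problem over a bounded set, and both norms can be computed by semidefinite programming. Hence $\mathsf{Fit}$ takes time polynomial in $u$.

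**Proposition 1.** *Let $Y$ be a $(\gamma,q)$-batch. Fix $V\subseteq[n]$, an integer $u$ with $w\le u\le|V|$, and $v\ge0$. With probability at least $1-4e^{-v}$, every $U\subseteq V$ of size $u$ satisfies*
$$
\|\sigma_U-r_U\|^2\le C L^2\,w\,u\,\Lambda,\qquad\text{where }\Lambda=u\log(e|V|/u)+v.
$$

*Proof.* We start by constructing a comparator $f^\circ\in\mathcal F$. Split $U$, in its true order, into two halves as equal as possible, and repeat to depth $L$. Let $f^\circ$ equal $f^*$ on pairs in different final parts, and zero elsewhere.

Consider one depth. Let $P(i)$ be the part containing $i$ and $P'(i)$ its sibling. Take $b_j=e_{P(j)}$ and $a_i=\pm e_{P'(i)}$, with a plus sign when $P(i)$ is the upper half. Then $\langle a_i,b_j\rangle$ equals $f^*_{ij}$ on the pairs first separated at this depth and vanishes elsewhere. Summing over depths gives $\|f^\circ\|_{\max}\le L$. Each item shares its final part with at most $u/2^L\le1/(2q)$ others, so
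$$
\sum_{j\in U}|\mu_{ij}|\,|f^*_{ij}-f^\circ_{ij}|\le\tfrac12. \tag{3}
$$

Let $\Xi$ be the restriction of $Y-\mu$ to $U'\times U$. At the feasible point $(f^\circ,\Xi)$,
$$
\rho_i=\sum_j\big(|\mu_{ij}|-\mu_{ij}f^\circ_{ij}\big)-[\Xi,f^\circ]_i .
$$
The quantity $|\mu_{ij}|-\mu_{ij}f^*_{ij}$ is zero on far pairs and at most $2\gamma q$ on near pairs. By (3), the sum above is at most $4\gamma qw+1/2\le5/\gamma$. So by (1), the computed solution $(f,Z)$ satisfies
$$
J(f,Z)\le2L\nu(\Xi)+6\sqrt u/\gamma. \tag{4}
$$

For this solution, the inequality $|Y_{ij}-Z_{ij}|\ge(Y_{ij}-Z_{ij})f^\circ_{ij}$ gives
$$
\rho_i\ge\sum_j\mu_{ij}(f^\circ_{ij}-f_{ij})+[\Xi,f^\circ-f]_i-[Z,f^\circ]_i .
$$
Since $f^*_{ij}-f_{ij}=f^*_{ij}|f^*_{ij}-f_{ij}|$, Definition 2.1 and (3) yield
$$
\sum_j\mu_{ij}(f^\circ_{ij}-f_{ij})\ge\gamma q\sum_j|f^*_{ij}-f_{ij}|-8\gamma qw-\tfrac12\ge2\gamma q\,|t_i-r_U(i)|-\frac9\gamma .
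$$
The last step uses $r_U(i)=\frac{u+1}2+\frac12\sum_jf^*_{ij}$. Combine the last two displays, take Euclidean norms over $U'$, and apply (1) and (4):
$$
2\gamma q\Big(\sum_{i\in U'}(t_i-r_U(i))^2\Big)^{1/2}\le J(f,Z)+2L\nu(\Xi)+\frac{9\sqrt u}\gamma\le4L\nu(\Xi)+\frac{15\sqrt u}\gamma .
$$
Every item outside $U'$ has $|t_i-r_U(i)|\le u$. Therefore
$$
\|t-r_U\|^2\le C\Big(\frac{L^2\nu(\Xi)^2}{\gamma^2q^2}+uw^2+u^2|U\setminus U'|\Big). \tag{5}
$$

It remains to bound the random terms. Put $D=qu$ and apply Lemma 4 (Appendix A.2) to $Y-\mu$ and to $|Y|-\mathbb E|Y|$, with absolute values taken entrywise. With probability at least $1-4e^{-v}$, both of these matrices $G$ satisfy
$$
\sum_{i\in U}\min\Big\{\Big(\sum_{j\in U}G_{ij}x_j\Big)^2,D^2\Big\}\le CD\Lambda
$$
for all $U\subseteq V$ of size $u$ and all sign vectors $x$.

For $i\in U'$ we have $|(\Xi x)_i|\le3D$, so (1) gives $\nu(\Xi)^2\le CD\Lambda$. For $i\in U\setminus U'$, the centered row sum of $|Y|$ exceeds $D$, so $|U\setminus U'|\le C\Lambda/D$. As $w\le u\le\Lambda$, the right side of (5) is at most $CL^2wu\Lambda$. Sorting at most doubles the Euclidean error, by Lemma 5 with $h=0$. ∎

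A single fit therefore places a typical item within about $\sqrt{uw}$ positions of its true rank, up to logarithms. The minimax rate calls for $w$ positions. To get there we refit on smaller sets.

## 4 Noisy Sorting via Refitting

**The Noise Assumption:** Our analysis needs a margin only for pairs that are well separated.

**Assumption 1.** Whenever $r_i>r_j$, we have $M_{ij}\ge1/2$. If also $r_i-r_j>1/(\lambda^2p)$, then $M_{ij}\ge1/2+\lambda$.

**Forming the Batches:** For a sufficiently large absolute constant $C_2$, set
$$
W=\lceil C_2/(\lambda^{12}p)\rceil,\qquad m_s=2^sW,\qquad w_0=2/(\lambda^2p),\qquad K=\lceil W^2/w_0\rceil .
$$
Let $S$ be the least $s\ge0$ with $m_s\ge n$. Define
$$
(q_0,\theta_0)=(p/2,\,1),\qquad (q_s,\theta_s)=\Big(\frac p{4s^2},\,\frac\lambda{4s^2}\Big)\quad(1\le s\le S),\qquad \gamma_s=\lambda\theta_s .
$$
For each pair $i<j$, let $Y^{(s)}_{ij}=\Omega^{(s)}_{ij}\zeta^{(s)}_{ij}X_{ij}$. The masks $\Omega^{(s)}_{ij}$ are independent Bernoulli$(q_s)$ variables, and the $\zeta^{(s)}_{ij}$ are independent signs with mean $\theta_s$. Lemma 2 shows that these matrices can be generated from the observed pairs, and that each is a batch conditionally on those used before it.

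**The Sorting Algorithm:** The first phase runs in epochs. It treats a pair as undecided if its two items are close in the current ranking. For each item, it fits the whole class to that item's undecided opponents, and then inserts the item using its own comparisons. The second phase cuts the resulting ranking into blocks and splits each block recursively, with a new fit at every split.

> **Algorithm 1: Sorting by Refitting**
>
> 1. Let $\pi_S$ be the identity ranking.
> 2. For $s=S,\dots,1$, with $m=m_s$:
>    - For each item $i$:
>      - Set $U_i=\{j\ne i:|\pi_s(j)-\pi_s(i)|\le2m\}$ and $\sigma=\mathsf{Fit}(Y^{(s)},U_i)$.
>      - Let $\hat\tau_i$ be the least maximizer of $\sum_{j\in U_i:\,\sigma(j)\le\tau}Y^{(s)}_{ij}$ over $\tau\in\{0,\dots,|U_i|\}$.
>      - Set $t_i=1+\hat\tau_i+\#\{j:\pi_s(j)<\pi_s(i)-2m\}$.
>    - Obtain $\pi_{s-1}$ by sorting $t$.
> 3. Draw a uniform residue modulo $K$, and cut $\pi_0$ after every position with that residue.
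> 4. Reorder each block $V$ by $\mathsf{Split}(V)$, and return the concatenation $\hat\pi$.
>
> $\mathsf{Split}(U)$: If $u=|U|\le w_0$, return any order. Otherwise compute $\sigma_U=\mathsf{Fit}(Y^{(0)},U)$ and draw a uniform integer $z\in[u/4,3u/4]$. Return $\mathsf{Split}(\{\sigma_U\le z\})$ followed by $\mathsf{Split}(\{\sigma_U>z\})$.

**Theorem 4.1.** *Under Assumption 1 and sampling without replacement, Algorithm 1 runs in time polynomial in $n$ and satisfies*
$$
\mathbb E\,d_{\rm KT}(\hat\pi,r)\le C\,\frac{n\log^4(e/\lambda)}{\lambda^2p}.
$$

The proof is in Appendix A. The next two corollaries are proved in Appendix B. The first answers the question of [MWR18]. The second allows margins that vanish for nearby items, as in Tsybakov's noise condition.

**Corollary 1.** *In the general noisy sorting model, under either protocol, a polynomial-time algorithm has expected error at most $Cn^3\log^4(e/\lambda)/(N\lambda^2)$. Without replacement, $N$ denotes $p\binom n2$.*

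**Corollary 2.** *Fix $\alpha>0$ and $c_0\in(0,1/4]$. Suppose that $np\ge1$ and that $M_{ij}\ge1/2+c_0((r_i-r_j)/n)^\alpha$ whenever $r_i>r_j$. Then a polynomial-time algorithm has expected error*
$$
O_{\alpha,c_0}\big(n^2(np)^{-1/(2\alpha+1)}\log^4(enp)\big).
$$
*Every estimator has worst-case expected error $\Omega_\alpha\big(n^2(np)^{-1/(2\alpha+1)}\big)$ over this class.*

**Refitting vs. Earlier Methods:** Table 1 compares the guarantees. For fixed $\lambda$, ours removes the logarithmic factors of the multistage algorithm even when the noise is uniform. For complete data, it removes $\lambda$ from the exponent of the running time of [BM08].

| Method | Noise | Data | Time | Kendall tau error |
|---|---|---|---|---|
| Optimal estimator [MWR18] | general | either protocol | search over permutations | $O(n^3/(N\lambda^2))$ |
| [BM08] | general, fixed $\lambda$ | all pairs available | $n^{O(\lambda^{-4})}$ | $O_\lambda(n)$ |
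| Multistage [MWR18] | uniform, fixed $\lambda$ | with replacement | polynomial | $O_\lambda((n^3/N)\log n\log\log n)$ |
| Algorithm 1 | general | either protocol | polynomial | $O(n^3\log^4(e/\lambda)/(N\lambda^2))$ |

*Table 1: Guarantees for noisy sorting.*

**The Obstacle of Unequal Noise:** Refitting helps only if the best fit has the right sign. Fitting score differences by least squares amounts to counting wins, and it fails this test.

**Example 1.** Divide the items into top, middle and bottom thirds. Middle items always beat bottom items. In every other pair, the stronger item wins with probability $1/2+\lambda$. Against all opponents, a top item has expected wins minus losses at most $2\lambda n$, while a middle item has at least $n/3-4\lambda n/3$. For $\lambda<1/10$, even exact expected win counts invert at least $n^2/9$ pairs.

**The Role of the Two Phases:** The recursion alone would pay for $\log n$ levels of splitting and for a union bound over subsets of all $n$ items. The first phase alone avoids every factor of $\log n$, but loses a power of $1/\lambda$. Once the first phase is done, the blocks are only $\mathrm{poly}(1/\lambda)$ times larger than $w_0$. Every logarithm in the recursion is then a logarithm of $1/\lambda$.

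## 5 Discussion

General noisy sorting has no statistical-computational gap for fixed $\lambda$. As $\lambda\to0$, any gap is at most $O(\log^4(1/\lambda))$. We mention two questions that remain.

**Removing the Last Logarithms:** Two of the four logarithms come from the max-norm of the comparator, one from the union over subsets, and one from the depth of the recursion. We do not know whether an efficient algorithm must pay any of them, or whether the same bound is possible without knowing $\lambda$.

**Other Comparison Graphs:** The hereditary property holds under any distribution on pairs, but our analysis of windows and cuts uses uniform sampling. It would be interesting to obtain fast rates efficiently for arbitrary comparison graphs.

## References

[AZ22] A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.

[BM08] M. Braverman and E. Mossel. Noisy sorting without resampling. SODA, 2008.

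[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[DGT19] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.

[DS51] J. Durbin and A. Stuart. Inversions and rank correlation coefficients. *J. Royal Statistical Society B*, 1951.

[Fre75] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[GASS25] A. Ganju, S. Aiyer, V. Sriraman and K. Sridharan. Active learning via regression beyond realizability. arXiv, 2025.

[GCV24] M. Graf, A. Carpentier and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv, 2024.

[GLLP17] B. Geissmann, S. Leucci, C.-H. Liu and P. Penna. Sorting with recurrent comparison errors. ISAAC, 2017.

[GLLP19] B. Geissmann, S. Leucci, C.-H. Liu and P. Penna. Optimal sorting with persistent comparison errors. ESA, 2019.

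[GV16] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

[HKS12] E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[KS07] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. STOC, 2007.

[LM20] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. COLT, 2020.

[MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. ALT, 2018.

[Nes98] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

[PCV24] E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. SODA, 2024.

[SS05] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

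[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of the Main Result (Theorem 4.1)

**Theorem A.1 (Theorem 4.1 Restated).** *Under Assumption 1, Algorithm 1 runs in polynomial time and has $\mathbb E\,d_{\rm KT}(\hat\pi,r)\le Cnw_0\ell^4$, where $\ell=\log(e/\lambda)$.*

*Proof.* The algorithm calls $\mathsf{Fit}$ $O(n\log n)$ times, which gives the running time.

A pair that is inverted in $\hat\pi$ was either separated in the wrong order in Step 3, or separated in the wrong order by $\mathsf{Split}$, or left inside a leaf of the recursion. Leaves have size at most $w_0$, so they contain at most $nw_0$ pairs in total.

In Step 3, each position is cut with probability $1/K$. By Lemmas 6 and 1, the expected number of inverted pairs separated there is at most
$$
\frac{\mathbb E\|\pi_0-r\|^2}{2K}\le\frac{2nW^2}K\le2nw_0 .
$$

For the recursion, condition on the batches of the first phase and on the residue. The blocks are now fixed, and $Y^{(0)}$ is a $(\lambda,p/2)$-batch by Lemma 2. Its parameter $w$ equals $w_0$. We have $K/w_0\le C\lambda^{-20}$ and $q_0K\le C\lambda^{-22}$. Thus, for a block $V$ and $w_0\le u\le|V|$, both $L$ and $\log(e|V|/u)$ are at most $C\ell$. Integrating the tail bound of Proposition 1 gives
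$$
\mathbb E\max_{U\subseteq V,\ |U|=u}\|\sigma_U-r_U\|^2\le C\ell^3w_0u^2. \tag{6}
$$

Fix a depth of the recursion and condition also on the cut positions at smaller depths. These positions are independent of $Y^{(0)}$. They determine the size of each node at this depth and the block that contains it. The members of a node do depend on $Y^{(0)}$, but (6) covers every possibility.

At an internal node $U$ of size $u$, each cut position has probability at most $3/u$. By Lemma 6 and (6), the node separates at most $C\ell^3w_0u$ inverted pairs in expectation. The sizes at one depth sum to at most $n$. Sizes shrink by a factor of at least $4/3$ at each split, so internal nodes occur at no more than $1+\log_{4/3}(K/w_0)\le C\ell$ depths. The recursion therefore contributes at most $Cnw_0\ell^4$. ∎

### A.1 Bound on the Error of the First Phase

**Lemma 1.** *The ranking $\pi_0$ satisfies $\mathbb E\|\pi_0-r\|^2\le4nW^2$.*

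*Proof.* Define the excess displacements $x^{(s)}_i=(|\pi_s(i)-r_i|-m_s)_+$, and let $\xi_s=(\mathbb E\|x^{(s)}\|^2)^{1/2}$. Then $\xi_S=0$. Since $|\pi_0(i)-r_i|\le W+x^{(0)}_i$, it suffices to show that $\xi_0\le W\sqrt n$.

Fix an epoch $s\ge1$, and write $\pi,m,x$ for $\pi_s,m_s,x^{(s)}$. Let $\tau_i^*=\#\{j\in U_i:r_j<r_i\}$, and let $t^*_i$ be the value that $t_i$ would take if $\hat\tau_i=\tau^*_i$. Then $t^*_i-r_i=A_i-B_i$, where
$$
A_i=\#\{j:\pi(j)<\pi(i)-2m,\ r_j>r_i\},\qquad B_i=\#\{j:\pi(j)>\pi(i)+2m,\ r_j<r_i\}.
$$

For an integer $z$, let $\kappa(z)=\#\{j:\pi(j)+m\le z<r_j\}$. An item counted by $A_i$ is either counted by $\kappa(r_i)$ or satisfies $r_i-m<\pi(j)<\pi(i)-2m$. At most $x_i$ positions lie in that range, so $A_i\le\kappa(r_i)+x_i$.

The items counted by $\kappa(z)$ have distinct positive values of $r_j-z$, and these sum to at least $\kappa(z)^2/2$. Summing over $z$, and using that each $x_j$ is an integer, gives
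$$
\sum_z\kappa(z)^2\le2\sum_j(1+2+\dots+x_j)\le2\|x\|^2 .
$$
Hence $\|A\|\le(1+\sqrt2)\|x\|$. Reversing both rankings gives the same bound for $B$. Therefore
$$
\|t^*-r\|\le5\|x\|. \tag{7}
$$

We next compare $t$ with $t^*$. Condition on the earlier batches, so that the sets $U_i$ are fixed and $Y^{(s)}$ is a $(\gamma_s,q_s)$-batch. Since $m/2=m_{s-1}\le n-1$, we have $m/2\le|U_i|\le4m$. The parameters satisfy
$$
\gamma_s^2q_sm_s\ge\gamma_s^6q_sm_s\ge C_2\,\frac{2^s}{(4s^2)^7}.
$$
Because $\inf_{s\ge1}2^s/s^{15}>0$, a large enough $C_2$ makes Lemma 3 apply in every epoch, with failure probability at most $1600^{-s}$. So for each $i$, the difference $|t_i-t_i^*|$ exceeds $m/4$ with at most that probability, and it never exceeds $4m$. In particular,
$$
(|t_i-r_i|-m/4)_+\le|t^*_i-r_i|+4m\,\mathbf 1\{|t_i-t_i^*|>m/4\}.
$$
Lemma 5 with $h=m/4$, together with (7) and Minkowski's inequality, now gives
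$$
\xi_{s-1}\le10\,\xi_s+8m_s\sqrt n\;40^{-s}.
$$
Unrolling this recursion, $\xi_0\le\sum_{s\ge1}10^{s-1}\cdot8\cdot2^s\,40^{-s}\,W\sqrt n\le W\sqrt n$. ∎

### A.2 Conditional Independence and Concentration

Each pair is compared at most once, so the epochs have to share outcomes. The random signs make the first phase reveal so little about each outcome that its bias survives.

**Lemma 2.** *The matrices $Y^{(0)},\dots,Y^{(S)}$ can be generated from the observed comparisons. Conditionally on $Y^{(s+1)},\dots,Y^{(S)}$, the matrix $Y^{(s)}$ is a $(\gamma_s,q_s)$-batch.*

*Proof.* Regard $X_{ij}$ as drawn for every pair, whether observed or not. Let
$$
\bar q=1-\prod_s(1-q_s)\le\sum_sq_s\le p .
$$
For each observed pair, with probability $\bar q/p$, draw its vector of masks from the product law conditioned on being nonzero. In all other cases set its masks to zero. The masks then have the required product law, are independent of $X$, and vanish on unobserved pairs.

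Different pairs remain independent after conditioning on the earlier matrices. Observing $Y^{(k)}_{ij}$, for $k\ge1$, changes the log-odds of $X_{ij}$ by at most $\log\frac{1+\theta_k}{1-\theta_k}\le3\theta_k$. A sign with log-odds $y$ has mean $\tanh(y/2)$. So the conditional mean of $X_{ij}$ differs from its original mean by at most $\frac32\sum_{k\ge1}\theta_k\le\lambda$. This also holds, trivially, when $X_{ij}$ is deterministic.

By Assumption 1, the conditional mean of $f^*_{ij}X_{ij}$ is always at least $-\lambda$, and it is at least $\lambda$ when $|r_i-r_j|>1/(\lambda^2p)$. The new mask and sign are independent of $X$ and of the earlier matrices, and they multiply this mean by $q_s\theta_s$. The claim follows because $1/(\gamma_s^2q_s)\ge1/(\lambda^2p)$. ∎

The next lemma converts the average guarantee of a fit into a guarantee for one additional item.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $Y$ be a $(\gamma,q)$-batch and suppose that $\gamma^6qm\ge C_1$. Fix $U$ with $m/2\le|U|\le4m$ and an item $i\notin U$. Let $\hat\tau$ maximize $T(\tau)=\sum_{j\in U:\,\sigma_U(j)\le\tau}Y_{ij}$, and let $\tau^*=\#\{j\in U:r_j<r_i\}$. Then*
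$$
\mathbb P[|\hat\tau-\tau^*|>m/4]\le6e^{-c\gamma^2qm}.
$$

*Proof.* For large $C_1$ we have $w\le m/32$. Apply Proposition 1 with $V=U$ and $v=m$. Except with probability $4e^{-m}$,
$$
\|\sigma_U-r_U\|^2\le\frac{Cm^3\log^2(16qm)}{\gamma^2qm}\le\frac{Cm^3}{\gamma^2(qm)^{5/6}}\le\Big(\frac{\gamma m}{32}\Big)^3,
$$
again for large $C_1$. Condition on entries of $Y$ within $U$ for which this holds. Row $i$ is independent of them.

Let $k$ be the number of items with $r_U(j)\le\tau^*<\sigma_U(j)$. The same number satisfy $\sigma_U(j)\le\tau^*<r_U(j)$. The displacements of the first group sum to at least $k^2$, so their squares sum to at least $k^3$. Hence $k\le\gamma m/32$.

Take $\tau>\tau^*+m/4$ and consider the items with $\tau^*<\sigma_U(j)\le\tau$. At most $k$ of them are weaker than $i$, and these have $\mu_{ij}\le q$. At most $w$ are stronger than $i$ and near it, and these have $\mu_{ij}\le\gamma q$. The others have $\mu_{ij}\le-\gamma q$. Thus
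$$
\mathbb E[T(\tau)-T(\tau^*)]\le-\gamma qm/4+2qk+2\gamma qw\le-\gamma qm/8 .
$$
The case $\tau<\tau^*-m/4$ is symmetric.

By (2) with total variance at most $4qm$, we have $|T(\tau)-\mathbb ET(\tau)|<\gamma qm/16$ for all $\tau$, except with probability $2e^{-c\gamma^2qm}$. On that event, $T(\tau)<T(\tau^*)$ whenever $|\tau-\tau^*|>m/4$. ∎

**Lemma 4.** *Let $G$ be a symmetric or antisymmetric random matrix on $V$ with zero diagonal. Suppose that its entries above the diagonal are independent, centered, bounded by $2$, and of variance at most $q$. Fix $1\le u\le|V|$ and put $D=qu$. With probability at least $1-2e^{-v}$, all $U\subseteq V$ of size $u$ and all $x\in\{\pm1\}^U$ satisfy*
$$
\sum_{i\in U}\min\Big\{\Big(\sum_{j\in U}G_{ij}x_j\Big)^2,D^2\Big\}\le CD\big(u\log(e|V|/u)+v\big).
$$

*Proof.* We have $\min\{(a+b)^2,D^2\}\le2\min\{a^2,D^2\}+2\min\{b^2,D^2\}$. It therefore suffices to treat each triangular half of $G$, with failure probability $e^{-v}$. Each half has independent entries.

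Fix $U$ and $x$, and let $T_i$ be the $i$-th summand for one half, divided by $8D$. For $z\le D$, the bound in (2) is at most $2e^{-z^2/(4D)}$. So $\mathbb P[T_i\ge y]\le2e^{-2y}$ for all $y\ge0$, which gives $\mathbb Ee^{T_i}\le3$. The $T_i$ are independent, so $\mathbb P[\sum_iT_i\ge y]\le3^ue^{-y}$. A union bound over the at most $(2e|V|/u)^u$ choices of $(U,x)$ completes the proof. ∎

### A.3 Facts About Rankings

**Lemma 5.** *Let $\pi$ be obtained by sorting a real vector $t$, and let $r$ be any ranking of the same items. For every $h\ge0$,*
$$
\|(|\pi-r|-2h)_+\|\le2\,\|(|t-r|-h)_+\|.
$$

*Proof.* The function $\varphi(z)=(|z|-h)_+^2$ is convex. For $a\le a'$ and $b\le b'$, convexity gives
$$
\varphi(a-b)+\varphi(a'-b')\le\varphi(a-b')+\varphi(a'-b).
$$
Repeated exchanges therefore show that $\sum_i\varphi(t_i-\pi(i))\le\sum_i\varphi(t_i-r_i)$. Now take norms in the coordinatewise inequality
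$$
(|\pi-r|-2h)_+\le(|\pi-t|-h)_++(|t-r|-h)_+ .\qquad∎
$$

**Lemma 6.** *Cut a fixed ranking $\sigma$ at a random set of positions, each chosen with probability at most $\beta$. The expected number of pairs that are separated by a cut and inverted relative to $r$ is at most $\beta\|\sigma-r\|^2/2$.*

*Proof.* A pair $\{i,j\}$ is separated with probability at most $\beta|\sigma(i)-\sigma(j)|$. We conclude with a classical identity [DS51]. Since
$$
\sigma(i)-r_i=\sum_j\big(\mathbf 1\{\sigma(j)<\sigma(i)\}-\mathbf 1\{r_j<r_i\}\big)
$$
and $\|\sigma\|=\|r\|$, we have
$$
\sum_{\{i,j\}\text{ inverted}}|\sigma(i)-\sigma(j)|=\sum_i\sigma(i)(\sigma(i)-r_i)=\tfrac12\|\sigma-r\|^2 .\qquad∎
$$

## B Instantiating for Other Sampling and Noise Conditions

### B.1 Proof of Corollary 1

The general model satisfies Assumption 1 for every $p$, so Theorem 4.1 covers sampling without replacement.

With replacement, imagine an unlimited sequence of comparisons. Draw $N'\sim\mathrm{Poisson}(N/2)$, take the first $N'$ comparisons, and keep the first outcome for each pair. This is exactly sampling without replacement, with
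$$
p=1-e^{-N/(n(n-1))}\ge N/(2n^2).
$$
The learner can carry this out whenever $N'\le N$, and otherwise returns any ranking. Chebyshev's inequality gives $\mathbb P[N'>N]\le2/N$, so the second case adds at most $n^2/N$ to the bound of Theorem 4.1. ∎

### B.2 Proof of Corollary 2

Let $\varepsilon=(np)^{-1/(2\alpha+1)}$ and $\lambda=c_0\varepsilon^\alpha$. Then $1/(\lambda^2p)=n\varepsilon/c_0^2\ge n\varepsilon$. Pairs farther apart than $n\varepsilon$ have margin at least $\lambda$, so Assumption 1 holds. Theorem 4.1 gives the upper bound.

For the lower bound, let $k=\max\{2,\lfloor n\varepsilon\rfloor\}$ and $\lambda'=c_0(k/n)^\alpha$. Since $1\le n\varepsilon\le n$, we have $n\varepsilon/2\le k\le2n\varepsilon$. Fix $\lfloor n/k\rfloor$ blocks of $k$ items, treat any remaining items as singleton blocks, and fix the order of the blocks. Order the items within each block uniformly at random. Let the stronger item win with probability $1/2+\lambda'$ within a block, and with probability $3/4$ across blocks. Every such instance belongs to the class.

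Exchanging the ranks of two items in one block changes the law of at most $2k$ pairs. Each contributes at most
$$
2p\lambda'\log\frac{1+2\lambda'}{1-2\lambda'}\le12p\lambda'^2
$$
to the Kullback–Leibler divergence. The total is at most $24kp\lambda'^2=O_\alpha(1)$.

By the Bretagnolle–Huber inequality [Tsy09], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Averaged over the random orders, any estimator therefore inverts each pair within a block with probability $\Omega_\alpha(1)$. There are at least $nk/8$ such pairs, so its expected error is $\Omega_\alpha(n^2\varepsilon)$. ∎
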